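\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The Price of the Runtime Factor in Policy Gradients\\ with Random Time Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When episodes end at a policy-dependent random time, the policy gradient is a state-space average multiplied by the expected runtime. Keeping this commonly dropped factor has been reported to accelerate learning on tasks in which a target has to be reached quickly. We show that the worst case for such tasks is the reverse. For tabular softmax policies with an optional logarithmic barrier, weighting the average by the $\beta$-th power of the runtime gives the worst-case iteration complexity $\kappa^\beta$, up to polynomial factors, where $\kappa$ is the ratio of initial to optimal cost. The true gradient can therefore need exponentially many steps for every learning rate and barrier weight, while the gradient without the factor is always polynomial. For tasks that reward long episodes, we construct a four-state example in which the factor yields a nearly linear speed-up in the optimal runtime.
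\end{abstract}

\section{Introduction}

Consider an agent that acts until a random time $N$ and is judged by the expected return
\begin{equation}
J(\theta)=\E_{\pi_\theta}\Big[\sum_{t=0}^{N} r(S_t,A_t)\Big].
\end{equation}
\citet{ribera} write its gradient as
\begin{equation}\label{eq:pg}
\nabla J(\theta)=\E_\pi[N+1]\;\E_{s\sim\rho^\pi,\,a\sim\pi(s,\cdot)}\big[\nabla\log\pi_\theta(s,a)\,Q^\pi(s,a)\big],
\end{equation}
where $\rho^\pi$ is the normalized distribution of visited states. We call $\E_\pi[N+1]$ the \emph{runtime factor}. It is traditionally absorbed into the learning rate \citep{sutton}. \citet{ribera} point out that it changes during training, so that dropping it produces a varying effective learning rate, which they regard as a drawback. They test this on three tasks that penalize every step until a target is reached. With the constant learning rate tuned separately for each method, the true gradient wins all three, in one of them by a factor of about two.

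We ask how large this advantage can be, and whether it can be turned into a guarantee. Our findings, all for tabular softmax policies, are the following.
\begin{itemize}
\item There are minimum-time problems with a short optimal runtime on which the true gradient needs exponentially many steps. This holds for every constant learning rate, for every non-summable decaying schedule and for every weight of a logarithmic barrier (Proposition~\ref{prop:lower}).
\item Without the runtime factor and with a suitable barrier weight, polynomially many steps suffice on every target-reaching problem whose initial distribution covers the states. For each intermediate power of the factor, our upper and lower bounds agree up to polynomial terms (Proposition~\ref{prop:upper} and Corollary~\ref{cor:tight}).
\item The exponential gap remains if neither method uses a barrier (Proposition~\ref{prop:plain}). It also remains if gradients are estimated from polynomially many episodes with an exact critic (Proposition~\ref{prop:sampled}).
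\item If long episodes are rewarded, the factor can help a great deal. On a four-state problem with expected runtimes of order at most $L$, it reduces the number of steps from $\Omega(L)$ to $O(\log^*L)$ (Proposition~\ref{prop:survival}).
\end{itemize}

\subsection{Related work}

Formula \eqref{eq:pg} goes back to \citet{bojun} for discrete spaces and to \citet{ribera} for continuous ones. Neither work bounds the number of gradient steps. For undiscounted problems, \citet{lee} analyze projected and natural policy gradient under the assumption that every policy has a finite value, and \citet{nanda} prove geometric convergence of natural policy gradient on stochastic shortest path problems. These methods differ from the two compared by \citet{ribera}. We are not aware of an earlier separation of those two. Nor do we know of a bound for unpreconditioned softmax gradients that is polynomial in the optimal cost when other policies may run forever.

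In the discounted case, \citet{li} show that softmax policy gradient with small learning rates can take exponential time, whereas \citet{agarwal} obtain a polynomial bound by adding a logarithmic barrier. Discounting corresponds to a constant runtime factor, so those results cannot distinguish our methods. We use the barrier of \citet{agarwal}. Our bounds show that a polynomial guarantee, with the optimal cost in place of the discount horizon, holds without the factor and fails with it.

That normalization can beat fixed step sizes is known from \citet{zhang} for general objectives and from \citet{mei21} for policy gradients. Both use the norm of the gradient. Several ingredients of our proofs are also borrowed. Slow recovery from saturated softmax policies is studied by \citet{mei20}, and corridors with resets appear in \citet{koenig}. We compute statewise improvements as in \citet{liu} and compare with dynamic programming in the spirit of \citet{bhandari}. Lemma~\ref{lem:ratio} is a version of the entrywise perturbation bounds for Markov chains of \citet{ocinneide}.

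\subsection{Outline of the article}

Section~\ref{sec:main} fixes the setting and states the complexity bounds, first for exact and then for sampled gradients. Section~\ref{sec:examples} describes the two examples, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are given in the appendix.

\section{Gradient ascent with and without the runtime factor}\label{sec:main}

Let $\cS$ be a set of $d$ non-terminal states and let $\cA=\{1,\dots,m\}$ with $m\ge2$. Action $a$ moves state $s$ to $s'\in\cS$ with probability $P(s'\mid s,a)$, and to a terminal target with the remaining probability. The process starts in $S_0\sim\rho_0$ on $\cS$, and $N\geq 1$ is the hitting time of the target, where the reward is zero. Policies have the form
\[
\pi_\theta(s,a)=\frac{e^{\theta(s,a)}}{\sum_{a'}e^{\theta(s,a')}} .
\]
We speak of a \emph{reaching problem} if
\begin{itemize}
\item the costs $c:=-r$ lie in $[1,\bar c]$ on $\cS\times\cA$,
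\item the target can be reached from every state, and
\item $\sigma:=\min_s\rho_0(s)>0$.
\end{itemize}
The first condition models a penalty per step plus an action cost, as in the experiments of \citet{ribera}. Every softmax policy has a finite expected runtime, but deterministic policies need not terminate.

We write $U(s)$ for the expected cost from $s$, and we set $C:=-J$ and $Z:=\E_\pi[N+1]$. All three depend on $\theta$. With $U^*$ and $C^*$ denoting the optimal costs, we define
\[
H:=\max_sU^*(s),\qquad \kappa:=C(0)/C^* .
\]
Thus $H$ bounds the expected runtime of an optimal policy, and $\kappa$ measures how much worse the uniform policy is.

\subsection{True vs.\ rescaled gradient}

For an exponent $\beta\in[0,1]$, learning rates $\gamma_k>0$ and a barrier weight $\lambda\ge0$, we study the iteration
\begin{equation}\label{eq:iter}
\theta_0=0,\qquad \theta_{k+1}=\theta_k+\gamma_k\Big(Z(\theta_k)^{\beta-1}\nabla J(\theta_k)+\lambda\, b(\theta_k)\Big).
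\end{equation}
Here $b(s,a):=1/m-\pi(s,a)$ is the gradient of the barrier $\frac1m\sum_{s,a}\log\pi(s,a)$. By \eqref{eq:pg}, the first term in the bracket is the state-space average multiplied by $Z^\beta$. So $\beta=1$ gives the true gradient and $\beta=0$ drops the factor. For $\lambda=0$, these are the exact versions of the methods that \citet{ribera} call \emph{state-space PG} and \emph{state-space PG (biased)}.

For $\eps\in(0,1]$, we measure performance by
\[
T_\eps:=\inf\{k: C(\theta_j)\le(1+\eps)C^*\text{ for all }j\ge k\}.
\]
A quantity is called \emph{polynomial} if it is bounded by a fixed polynomial in $d$, $m$, $\bar c$, $H$, $1/\sigma$ and $1/\eps$. This list does not include $\kappa$.

\subsection{Lower and upper complexity bounds}

We begin with the lower bound. The problem behind it is described in Section~\ref{sec:corridor}.

\begin{proposition}[Lower bound for all learning rates]\label{prop:lower}
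For all $n\ge10$ and $m\ge2$ there is a reaching problem $\cM_{n,m}$ with
\[
c\equiv1,\qquad d=n+2,\qquad H=32(n+1),\qquad 1/\sigma=2(n+1),\qquad \kappa\le m^n
\]
and with the following property. Let $\beta\in[0,1]$ and $\lambda\ge0$. Suppose that $\sum_k\gamma_k=\infty$ and that $\gamma_k\le B\gamma_0$ for all $k$. Then \eqref{eq:iter} satisfies
\begin{equation}\label{eq:lower}
T_1>\frac{m^{\beta n-1}}{256\,B\,(n+1)} .
\end{equation}
\end{proposition}

Constant and decaying schedules have $B=1$. With two actions, the true gradient therefore needs $\Omega(2^d/d)$ steps to settle within a factor of two of the optimum. This is nearly the number of deterministic policies. The next result shows that the factor is responsible.

\begin{proposition}[Upper bound for all reaching problems]\label{prop:upper}
Given a reaching problem, $\beta\in[0,1]$ and $\eps\in(0,1]$, set
\begin{equation}\label{eq:params}
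\bar C:=\frac{4H\,C(0)}{\sigma},\qquad
\ell:=12\log\frac{dm\bar c\,\bar C}{\eps},\qquad
\gamma:=\frac{1}{32\,d\,\bar c\,\bar C^{\beta}},\qquad
\lambda:=\frac{\eps\sigma}{324\,d\,m^3H\ell}.
\end{equation}
Then \eqref{eq:iter} with $\gamma_k=\gamma$ satisfies
\begin{equation}\label{eq:upper}
T_\eps\le \bar T:=\Big\lceil\frac{m^2H\ell^2}{\gamma\lambda}\Big\rceil
=O\Big(\frac{d^2m^5\bar c\,H^2\ell^3}{\sigma\eps}\;\bar C^{\beta}\Big).
\end{equation}
Moreover, $\bar C\le4H^2\kappa/\sigma$, and $\ell$ is polynomial.
\end{proposition}

For $\beta=0$, the learning rate in \eqref{eq:params} does not depend on the transition probabilities, and the initial cost enters \eqref{eq:upper} only through its logarithm. Combining the two propositions determines the worst case when each method is tuned separately.

\begin{corollary}[Price of the runtime factor]\label{cor:tight}
Let $T^{(\beta)}_\eps$ be the minimum of $T_\eps$ over all constant learning rates and all barrier weights. Then
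\[
T_\eps^{(\beta)}\le \mathrm{poly}\cdot\kappa^\beta\quad\text{on every reaching problem},\qquad
T_\eps^{(\beta)}\ge \kappa^\beta/\mathrm{poly}\quad\text{on }\cM_{n,m}.
\]
The only exponent in $[0,1]$ with a polynomial worst case is $\beta=0$.
\end{corollary}

\begin{remark}[Role of the effective learning rate]
Dropping the factor amounts to multiplying the true gradient by the effective learning rate $\gamma/Z(\theta_k)$, which grows as episodes get shorter \citep[Remark~2.7]{ribera}. By \eqref{eq:lower}, such growth is necessary. A non-summable schedule that solves $\cM_{n,m}$ in polynomially many true gradient steps has to increase by an exponential factor.
\end{remark}

\subsection{Sampled gradients}

Suppose now that every step draws $K$ fresh episodes. It replaces $Z$ by the sample mean $\widehat Z$ of $N+1$, and $\nabla J$ by the sample mean $\widehat G$ of
\begin{equation}\label{eq:estimator}
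X=\sum_{t<N}\nabla\log\pi_\theta(S_t,A_t)\,\Psi_t .
\end{equation}
Following Corollary~2.8 of \citet{ribera}, $\Psi_t$ may be the total return, the return from time $t$ on, or the exact advantage of $A_t$ in $S_t$. For $\beta=1$ and $\lambda=0$, the first two choices give their Algorithms~1 and~2, the latter using the whole memory.

\begin{proposition}[Separation with sampled gradients]\label{prop:sampled}
\leavevmode
\begin{enumerate}
\item[(i)] Consider $\cM_{n,m}$ with $\beta=1$, $\lambda\le16(n+1)$, deterministic rates $\gamma_k\le B\gamma_0$ and any of the three choices of $\Psi$. For all $K,T\geq1$, the probability that $C(\theta_k)>2C^*$ for every $k\le T$ is at least
\[
\frac{K}{K+256m^2}\Big(1-\frac{256B(n+1)T}{m^{n-1}}\Big).
\]
\item[(ii)] Consider any reaching problem with $\beta=0$, the parameters \eqref{eq:params} and exact advantages. Then $C(\theta_{\bar T})\le(1+\eps)C^*$ with probability at least
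\[
1-\frac{20\,d\,m^3\bar c\,\bar T}{\sigma\gamma^2\lambda^2K}.
\]
In particular, polynomially many episodes suffice for success probability $0.99$.
\end{enumerate}
\end{proposition}

\begin{remark}[What is being counted]
Our bounds count gradient steps or episodes. They do not count simulated transitions. On $\cM_{n,m}$, a single episode of the initial policy already has exponential expected length, whichever method is used afterwards.
\end{remark}

\section{Examples}\label{sec:examples}

In both examples below we compare the two methods without a barrier, so that they differ only in the effective learning rate.

\subsection{A corridor with a detour}\label{sec:corridor}

The problem $\cM_{n,m}$ has corridor states $1,\dots,n$, a junction $u$ and a waiting state $z$. Every step costs $1$. Put $L:=32(n+1)$.
\begin{itemize}
\item In corridor state $i$, action $1$ leads to $i+1$, where $n+1$ denotes the target. All other actions lead to state $1$.
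\item At $u$, action $1$ leads to state $1$. All other actions lead to $z$.
\item At $z$, every action reaches the target with probability $1/L$ and otherwise stays at $z$.
\end{itemize}
The initial distribution gives mass $1/2$ to $u$ and mass $1/(2n+2)$ to each other state.

A trained agent crosses the corridor in $n$ steps, which is much faster than the detour through $z$. The uniform policy needs at least $m^n$ steps on average. The first true gradient at the junction is therefore exponentially large and points to the detour, while a gradient pointing to the corridor is never larger than $L/8$. The ratio of these two sizes does not depend on the learning rate. Dividing by the runtime removes the imbalance.

\begin{proposition}[Separation without a barrier]\label{prop:plain}
On $\cM_{n,m}$ with $\lambda=0$, the choice $\beta=0$, $\gamma_k=1/2$ gives $T_1=O(mn^4)$. For $\beta=1$, every constant learning rate gives $T_1=\Omega(m^{n-1}/n)$.
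\end{proposition}

\subsection{A survival problem}\label{sec:survival}

By Corollary~\ref{cor:tight}, the factor can gain at most a polynomial amount on reaching problems once a barrier is allowed. We now reverse the sign of the reward. Every step earns $+1$, so that $J=\E_\pi[N]$ and runtimes grow during training.

There are two actions. A \emph{loop of capacity} $L$ is a state in which action $2$ terminates, while action $1$ terminates with probability $1/L$ and otherwise stays. Fix $L\ge2$ and $\omega:=1/2000$. The four states are
\begin{itemize}
\item a loop $y$ of capacity $L$,
\item a loop $y'$ of capacity $L':=4L/\omega$,
\item a state $z$ that terminates with probability $1/8$ under both actions and otherwise stays, and
\item a junction $u$, in which action $1$ leads to $y'$ and action $2$ leads to $z$.
\end{itemize}
We let $\rho_0(y)=1-\omega$ and $\rho_0(u)=\omega$. The optimal return satisfies $4L\le J^*\le5L$, so the runtime factor always lies in $[2,6L]$. As usual, $\log^*L$ is the number of logarithms needed to bring $L$ down to at most $1$.

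\begin{proposition}[Speed-up from the runtime factor]\label{prop:survival}
Consider \eqref{eq:iter} on this problem with $\lambda=0$.
\begin{enumerate}
\item[(i)] For $\beta=0$ and every constant learning rate, $J(\theta_k)<J^*/2$ for all $k\le L/48$.
\item[(ii)] For $\beta=1$ and $\gamma_k=1/2$, there is $k_0=O(\log^*L)$ with $J(\theta_k)\ge J^*/2$ for all $k\ge k_0$.
\end{enumerate}
\end{proposition}

\section{Conclusion and outlook}\label{sec:conclusion}

The runtime factor belongs in the gradient formula, but the faster convergence observed with it cannot be turned into a general guarantee. On tabular reaching problems it costs a factor $\kappa$ in the worst case, up to polynomial terms, and no tuning of a constant learning rate or barrier weight avoids this. When runtimes grow during training, it can instead save a factor nearly as large as its own range.

These are worst-case statements, and they do not contradict the experiments of \citet{ribera} with neural policies. We have not optimized the polynomial in \eqref{eq:upper}, and the lower bound does not cover optimizers such as Adam, whose step sizes can grow exponentially. It would be interesting to find an analogue of Proposition~\ref{prop:upper} for continuous state spaces, where Lemma~\ref{lem:ratio} is not available.

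\appendix

\section{Notation and background}

Let $P^\pi$ be the substochastic transition matrix of $\pi$ on $\cS$, and let $c^\pi(s)=\sum_a\pi(s,a)c(s,a)$. Then $U=(I-P^\pi)^{-1}c^\pi$. The expected number of visits to $s$ is $\eta_x(s):=(I-P^\pi)^{-1}_{x,s}$ when starting from $x$, and $\eta(s):=\sum_x\rho_0(x)\eta_x(s)$ when starting from $\rho_0$. The advantage is
\[
D(s,a):=U(s)-c(s,a)-\sum_{s'}P(s'\mid s,a)U(s'),\qquad\text{so that}\quad \sum_a\pi(s,a)D(s,a)=0 .
\]
Primes refer to a second softmax policy, and a subscript $k$ refers to $\theta_k$. Applying $(I-P^{\pi'})^{-1}$ to the identity $(I-P^{\pi'})(U'-U)=c^{\pi'}+P^{\pi'}U-U$ gives
\begin{equation}\label{eq:pdl}
U'(x)-U(x)=-\sum_s\eta'_x(s)\sum_a\pi'(s,a)D(s,a).
\end{equation}
Differentiating at $\pi'=\pi$ yields the tabular form of \eqref{eq:pg},
\begin{equation}\label{eq:grad}
\frac{\partial U(x)}{\partial\theta(s,a)}=-\eta_x(s)\pi(s,a)D(s,a),\qquad
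\frac{\partial J}{\partial\theta(s,a)}=\eta(s)\pi(s,a)D(s,a).
\end{equation}
For each $s$, the entries of $\nabla J$, $b$ and $X$ sum to zero over $a$. All exact and sampled iterates therefore satisfy $\sum_a\theta(s,a)=0$. Jensen's inequality gives $\sum_ae^{\theta(s,a)}\ge m$, and hence
\begin{equation}\label{eq:pi}
\pi(s,a)\le e^{\theta(s,a)}/m .
\end{equation}

In a reaching problem we also have
\begin{equation}\label{eq:basic}
Z/2\le C\le\bar cZ,\qquad \sigma\le\eta(s)\le C,\qquad \eta_x(s)\le\eta(s)/\sigma,\qquad 1\le U^*\le U\le C/\sigma .
\end{equation}
Since the costs are positive and the target is reachable, there is an optimal deterministic stationary policy $a^*$ \citep{bertsekas}. Its cost vector and transition matrix satisfy $U^*=c^*+P^*U^*$.

\section{Proofs and additional statements}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use the problem of Section~\ref{sec:corridor}. Write $p:=\pi(u,1)$, $p_i:=\pi(i,1)$ and $x:=\theta(u,1)$. An attempt at the corridor takes $\sum_{j=0}^{n-1}p_1\cdots p_j$ steps on average and succeeds with probability $p_1\cdots p_n$. Hence
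\begin{equation}\label{eq:corridor}
U(1)=\sum_{j=1}^n\frac1{p_j\cdots p_n},\qquad
C=\frac{1+pU(1)+(1-p)L}{2}+\frac{\sum_{i=1}^nU(i)}{2(n+1)}+16 .
\end{equation}
Every path from $1$ to the target passes through $i$, so $U(i)\le U(1)$. Always choosing action $1$ is optimal, which gives $H=L$ and $2C^*=1.5n+33$. If $p\le3/4$, then $C\ge L/8+16=4n+20>2C^*$. Together with \eqref{eq:pi}, this shows
\begin{equation}\label{eq:bad}
x\le0\quad\Longrightarrow\quad p\le3/4\quad\Longrightarrow\quad C>2C^* .
\end{equation}
For every $\theta$ we have
\begin{equation}\label{eq:junction}
\partial_xJ=\tfrac12\,p(1-p)\big(L-U(1)\big)\le L/8 .
\end{equation}

At $\theta=0$, the value $U(1)$ equals $\Lambda:=m+\dots+m^n\in[m^n,2m^n]$. Since $n\ge10$, we have $\Lambda\ge2L$. It follows that $\max_sU(s)=\Lambda$, so $Z(0)\le2\Lambda$ and $\kappa\le m^n$. Using $p(1-p)\ge1/(2m)$, we obtain
\begin{equation}\label{eq:first}
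\partial_xJ(0)\le-\frac{\Lambda}{8m}.
\end{equation}
As $b(0)=0$ and $Z(0)^{\beta-1}\ge\Lambda^{\beta-1}/2$, the first step gives $x_1\le-\gamma_0m^{\beta n-1}/16$.

Suppose first that $\lambda\le L/2$. By \eqref{eq:junction} and $Z^{\beta-1}\le1$, every later step satisfies
\[
x_{k+1}-x_k\le\gamma_k(L/8+\lambda/m)\le B\gamma_0L/2 .
\]
Thus $x_k\le0$ for all $k\le1+m^{\beta n-1}/(8BL)$, and \eqref{eq:bad} implies \eqref{eq:lower}.

Suppose now that $\lambda>L/2$. If $T_1$ were finite, \eqref{eq:bad} would give $p>3/4$ for all $k\ge T_1$. For these $k$ we would have $b(u,1)\le-1/4$, and so
\[
x_{k+1}-x_k\le-\gamma_k(\lambda/4-L/8).
\]
The rates are not summable, so $x_k\to-\infty$, contradicting \eqref{eq:bad}. Hence $T_1=\infty$.
\end{proof}

For the upper bound we need to know that a small parameter step changes visit counts by a small factor, however long the episodes are.

\begin{lemma}[Relative perturbations]\label{lem:ratio}
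In a reaching problem, $\|\nabla J\|_\infty\le C$. If $\theta'=\theta+v$, then $\eta'(s)\le e^{2d\|v\|_\infty}\eta(s)$ for all $s$.
\end{lemma}

\begin{proof}
By Cramer's rule,
\[
\eta(s)=\frac{\sum_x\rho_0(x)\operatorname{adj}(I-P^\pi)_{x,s}}{\det(I-P^\pi)},\qquad
C=\frac{\sum_{x,s}\rho_0(x)\operatorname{adj}(I-P^\pi)_{x,s}\,c^\pi(s)}{\det(I-P^\pi)} .
\]
The entry $\operatorname{adj}(I-P^\pi)_{x,s}$ does not involve row $s$. Both numerators and the denominator are therefore affine in each distribution $\pi(s,\cdot)$ separately. So each equals the average of its values at the deterministic policies $f:\cS\to\cA$, with weights $\prod_s\pi(s,f(s))$.

These values are nonnegative. Indeed, for $0\le t<1$ the matrix $I-tP^f$ has a positive determinant and a nonnegative inverse, hence a nonnegative adjugate, and we may let $t\to1$.

After cancelling the softmax normalizations, both $\eta(s)$ and $C$ are ratios of two positive sums of the form $\sum_fq_f\exp\big(\sum_s\theta(s,f(s))\big)$ with $q_f\ge0$. The logarithm of such a sum has all partial derivatives in $[0,1]$, and it changes by at most $d\|v\|_\infty$ under the step $v$. Both claims follow.
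\end{proof}

We prove the upper bound in a form that tolerates errors, so that it also applies to sampled gradients.

\begin{lemma}[Convergence with errors]\label{lem:robust}
Take the parameters \eqref{eq:params} and put $\mu:=\gamma\lambda$. Let $\theta_0=0$ and
\[
\theta_{k+1}=\theta_k+\gamma\big(\widehat Z_k^{\beta-1}\widehat G_k+\lambda b_k\big),
\]
where $\sum_a\widehat G_k(s,a)=0$ for all $s$ and
\begin{equation}\label{eq:accuracy}
Z_k/2\le\widehat Z_k\le2Z_k,\qquad \|\widehat G_k-\nabla J(\theta_k)\|_\infty\le\mu C_k/m .
\end{equation}
Then $U_k\le(1+\eps)U^*$ for all $k\ge\bar T$.
\end{lemma}

\begin{proof}
Call step $k$ \emph{regular} if $C_k\le\bar C$. We first analyze regular steps, and we show in Step~4 that all steps are regular.

Put $h:=\nabla J/C$, so that $\|h\|_\infty\le1$ by Lemma~\ref{lem:ratio}. Omitting the index $k$, the parameter increment is
\[
v=\alpha h+\mu(b+\delta),\qquad
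\alpha:=\gamma\Big(\frac{\widehat Z}{Z}\Big)^{\beta-1}Z^\beta\,\frac CZ,\qquad
\delta:=\frac{\alpha(\widehat G-\nabla J)}{\mu C}.
\]
For a regular step, \eqref{eq:basic} and \eqref{eq:accuracy} give
\begin{equation}\label{eq:step}
\frac\gamma4\le\alpha\le4\bar c\,\bar C^\beta\gamma=\frac1{8d},\qquad
\|\delta\|_\infty\le\frac1{2m},\qquad \|b+\delta\|_\infty\le1,\qquad \|v\|_\infty\le\frac1{4d}.
\end{equation}

\textbf{Step 1: the costs are almost monotone.}
We claim that a regular step satisfies
\begin{equation}\label{eq:monotone}
U'(x)\le U(x)+3dm\mu\lambda\,C/\sigma\qquad\text{for all }x\in\cS .
\end{equation}
Fix $s$ and abbreviate $h_a=h(s,a)$, and likewise for the other arrays. By \eqref{eq:grad} and $\sum_ah_a=0$,
\begin{equation}\label{eq:improve}
\sum_a\pi'_aD_a=\frac{C}{\eta(s)}\cdot\frac{\sum_ah_a(e^{v_a}-1)}{\sum_a\pi_ae^{v_a}} .
\end{equation}
A term in the numerator is negative only if $h_a$ and $v_a$ have opposite signs. In that case
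\[
\alpha|h_a|+|v_a|=\mu|b_a+\delta_a|\le\mu,
\qquad\text{so}\qquad
|h_av_a|\le\frac{\mu^2}{4\alpha}\le\mu\lambda .
\]
Since $\|v\|_\infty\le1/4$, we have $|e^{v_a}-1|\le e^{1/4}|v_a|$, and the denominator is at least $e^{-1/4}$. Hence \eqref{eq:improve} is at least $-e^{1/2}m\mu\lambda C/\eta(s)$. Lemma~\ref{lem:ratio} and \eqref{eq:basic} give $\eta'_x(s)\le e^{1/2}\eta(s)/\sigma$. Inserting both bounds into \eqref{eq:pdl} proves \eqref{eq:monotone}.

\textbf{Step 2: the parameters stay bounded.}
We claim that, if all steps before $k$ are regular, then
\begin{equation}\label{eq:box}
-\ell\le\theta_k(s,a)\le(m-1)\ell\qquad\text{for all }s,a .
\end{equation}
Let $\Gamma:=2\bar c\,\bar C/\sigma$. In a regular step, $-D_a\le\bar c+C/\sigma\le\Gamma$. As $\eta(s)\le C$, this gives $h_a\ge-\pi_a\Gamma$. By \eqref{eq:step} and \eqref{eq:pi},
\begin{equation}\label{eq:push}
v_a\ge\frac{\mu}{2m}-\pi_a(\alpha\Gamma+\mu)\ge\frac\mu{2m}-e^{\theta(s,a)}\,\Gamma .
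\end{equation}
Let $\Xi:=dm\bar c\,\bar C/\eps\ge8$, so that $\ell=12\log\Xi\le\Xi^3$. Using $H/\sigma^2\le\bar C^2/16$, we find
\[
\frac{2m\Gamma}{\mu}\le\frac{41472\,d^2m^4\bar c^2\bar C^2H\ell}{\eps\sigma^2}\le2592\,\Xi^7\le\frac{\Xi^{12}}{e}=e^{\ell-1}.
\]
By \eqref{eq:push}, a coordinate that is at most $1-\ell$ does not decrease. Any other coordinate decreases by at most $1/4$. This proves the lower bound in \eqref{eq:box}. The upper bound follows from $\sum_a\theta_k(s,a)=0$.

\textbf{Step 3: no action keeps a large advantage.}
Let $W:=\lfloor3m^2\ell/\mu\rfloor$, so that $W>2m^2\ell/\mu$. Suppose that all steps before $k+W$ are regular. We claim that for every $(s,a)$ there is $j\in\{k,\dots,k+W-1\}$ with
\begin{equation}\label{eq:window}
D_j(s,a)\le4\lambda C_j/\sigma .
\end{equation}
Otherwise, $\eta(s)\ge\sigma$ and $\alpha\ge\gamma/4$ give $\alpha h_a\ge\mu\pi_a$ in each of these $W$ steps, and hence $v_a\ge\mu/(2m)$. Then $\theta(s,a)$ grows by more than $m\ell$, which contradicts \eqref{eq:box}.

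\textbf{Step 4: a window of $W$ steps performs a Bellman update.}
Define
\[
R_0:=\frac{2C(0)}{\sigma},\qquad
R_{i+1}:=1+\max\Big\{\frac\eps2,\ \Big(1-\frac1{2H}\Big)(R_i-1)\Big\}.
\]
Then $1+\eps/2\le R_i\le R_0$ and $2R_0H=\bar C$. We show by induction that all steps before $iW$ are regular and that $U_{iW}\le R_iU^*$. For $i=0$ this follows from \eqref{eq:basic}.

Assume the claim for $i$, and write $k=iW$, $R=R_i$ and $\xi:=\eps R/18$. The choice of $\lambda$ gives
\begin{equation}\label{eq:xi}
W\cdot\frac{3dm\mu\lambda}{\sigma}\cdot2RH\le\xi,\qquad \frac{4\lambda}{\sigma}\cdot2RH\le\xi .
\end{equation}
We have $C_k\le RH$ and $\xi\le RH$. By \eqref{eq:monotone}, \eqref{eq:xi} and induction on $j$, it follows that $C_j\le2RH\le\bar C$ for $k\le j\le k+W$. These steps are therefore regular, and
\begin{equation}\label{eq:drift}
U_{j'}\le U_j+\xi\qquad\text{for }k\le j\le j'\le k+W .
\end{equation}
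Fix $s$, and choose $j$ as in \eqref{eq:window} for the action $a^*(s)$. By \eqref{eq:xi}, we have $U_j(s)\le c^*(s)+(P^*U_j)(s)+\xi$. Applying \eqref{eq:drift} before and after time $j$ yields
\begin{align*}
U_{k+W}(s)&\le c^*(s)+(P^*U_k)(s)+3\xi\\
&\le c^*(s)+R\big(U^*(s)-c^*(s)\big)+3\xi\\
&\le RU^*(s)-(R-1)+3\xi .
\end{align*}
Since $R\ge1+\eps/2$ and $\eps\le1$, we have $3\xi\le(R-1)/2$. With $U^*(s)\le H$, we conclude that
\[
U_{k+W}(s)\le\Big(R-\frac{R-1}{2H}\Big)U^*(s)\le R_{i+1}U^*(s).
\]
This completes the induction.

Finally, $2R_0/\eps\le\Xi$, so $R_i=1+\eps/2$ for all $i\ge i_0:=\lceil2H\log\Xi\rceil$. In these windows $\xi\le\eps/12$, so \eqref{eq:drift} and $U^*\ge1$ give $U_j\le(1+\eps)U^*$ for all $j\ge i_0W$. As $i_0\le H\ell/4$, we have $i_0W\le\bar T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper} and Corollary~\ref{cor:tight}]
The bound \eqref{eq:upper} is Lemma~\ref{lem:robust} with $\widehat Z=Z$ and $\widehat G=\nabla J$. The bound on $\bar C$ follows from $C^*\le H$.

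It remains to bound $\ell$. By Markov's inequality, the optimal policy terminates within $\lfloor2H\rfloor$ steps with probability at least $1/2$, from every state. The uniform policy gives each such trajectory at least $m^{-2H}$ times that trajectory's probability under the optimal policy. Splitting time into blocks of length $\lfloor2H\rfloor$ gives $C(0)\le4\bar cHm^{2H}$. Hence $\ell$ is polynomial.

The corollary follows from \eqref{eq:upper} and from \eqref{eq:lower} with $B=1$, since $T_\eps\ge T_1$. For its last claim, take $m=2$ and $\eps=1$, and let $n\to\infty$ in \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampled}]
We use the following bound several times. If $Y=\sum_{t<N}f(S_t,A_t)$ with $f\ge0$, then expanding the square and using the Markov property gives
\begin{equation}\label{eq:second}
\E[Y^2]\le2\,\E[Y]\,\max_{s,a}\E[Y\mid S_0=s,A_0=a].
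\end{equation}
If $f$ depends only on the state, the same holds with conditioning on $S_0$ alone.

(i) The junction can be visited only at time $0$, so
\[
X(u,1)=\one\{S_0=u\}\big(\one\{A_0=1\}-p\big)\Psi_0 ,
\]
where $\Psi_0$ is either $-N$ or $D(u,A_0)$. In both cases the mean is $\partial_xJ$ from \eqref{eq:junction}. In the first case, the positive part has mean $\frac12p(1-p)(L+1)$. In the second case, $D(u,A_0)=(\one\{A_0=1\}-p)(L-U(1))$, and the positive part has mean at most $\frac12p(1-p)L$. Both means are at most $L/4$, for every $\theta$. Since $\lambda\le L/2$, the positive part of $x_{k+1}-x_k$ has conditional mean at most $B\gamma_0L/2$.

At $\theta=0$ we have $\E[X(u,1)^2]\le\Lambda^2$. This follows from \eqref{eq:second} in the first case and from $|D|\le\Lambda$ in the second. By \eqref{eq:first} and Cantelli's inequality, $x_1\le-\gamma_0\Lambda/(16m)$ holds with probability at least $K/(K+256m^2)$. Given this event, Markov's inequality bounds the probability that $x_k>0$ for some $k\le T$ by $8mBLT/\Lambda$. The claim follows from \eqref{eq:bad} and $\Lambda\ge m^n$.

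(ii) Let $Y$ be the total cost of an episode. By \eqref{eq:second} and \eqref{eq:basic},
\[
\E[Y^2]\le2C(\bar c+C/\sigma)\le4\bar c\,C^2/\sigma .
\]
Reveal $S_0,A_0,S_1,\dots$ one at a time. When $A_t$ is revealed for $t<N$, the conditional expectation of $Y$ changes by $-D(S_t,A_t)$. Orthogonality of martingale increments gives $\E\sum_{t<N}D(S_t,A_t)^2\le\E[Y^2]$.

Let $\nu_s$ be the number of visits to $s$. Centering each term of \eqref{eq:estimator} at its conditional mean gives
\[
X(s,a)=M+\nu_s\,\pi(s,a)D(s,a),
\]
where $M$ is a sum of martingale differences with $\E[M^2]\le\E\sum_{t<N}D(S_t,A_t)^2$. In particular, $\E X=\nabla J$ by \eqref{eq:grad}. Lemma~\ref{lem:ratio} gives $\pi(s,a)|D(s,a)|\le C/\eta(s)$, and \eqref{eq:second} gives $\E[\nu_s^2]\le2\eta(s)^2/\sigma$. Hence
\[
\E[X(s,a)^2]\le12\,\bar c\,C^2/\sigma .
\]
Likewise, \eqref{eq:second} gives $\E[N^2]\le2Z^2/\sigma$. By Chebyshev's inequality and a union bound over $(s,a)$, a given step violates \eqref{eq:accuracy} with conditional probability at most
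\[
\frac{12\,dm^3\bar c}{\sigma\mu^2K}+\frac{8}{\sigma K}\le\frac{20\,dm^3\bar c}{\sigma\mu^2K}.
\]
If none of the first $\bar T$ steps violates it, we continue the sequence with exact steps and apply Lemma~\ref{lem:robust}. A union bound over the $\bar T$ steps completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
The claim for $\beta=1$ is contained in Proposition~\ref{prop:lower}. Let $\beta=0$ and $\gamma_k=1/2$. By symmetry, the actions $2,\dots,m$ keep equal parameters in each state. Define
\[
o(s):=\frac{\pi(s,1)}{1-\pi(s,1)},\qquad g(s):=\frac1Z\,\frac{\partial J}{\partial\theta(s,1)} .
\]
One step multiplies the odds $o(s)$ by $e^{\chi g(s)}$, where $\chi:=m/(2m-2)\in[1/2,1]$.

\textbf{The corridor.}
We have $D(i,1)=(1-p_i)(U(1)-U(i+1))\ge0$, where $U(n+1)=0$. By \eqref{eq:grad}, every entry of $U$ is therefore non-increasing in $\theta(i,1)$. The first term of the sum for $U(1)$ in \eqref{eq:corridor} is the largest, so
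\[
-\frac{\partial U(1)}{\partial\theta(i,1)}\ge\frac{1-p_i}{p_1\cdots p_n}\ge\frac{(1-p_i)U(1)}{n}.
\]
Since $U(1)\ge n\ge10$, we have $Z\le2+\max\{U(1),L\}\le36\,U(1)$. It follows that $g(i)\ge(1-p_i)/(72n(n+1))$. Thus $p_i$ never decreases, and each step adds at least $1/(144mn(n+1))$ to $o(i)$. From step $k_1:=576mn^2(n+1)$ on, we have $o(i)\ge4n$ for all $i$, and hence $U(1)\le e^{1/4}n\le1.3n$.

\textbf{The junction.}
By \eqref{eq:corridor}, $Z$ is at least $pU(1)/2$ and at least $U(1)/(2n+2)$. With \eqref{eq:junction}, this gives $-g(u)\le\min\{1,(n+1)p\}$. Since $e^t\le1+2t$ on $[0,1]$, one step increases $1/o(u)$ by at most $2(n+1)$. Hence $1/o(u)=O(mn^4)$ at step $k_1$.

From then on $Z\le L+2$, so \eqref{eq:junction} gives $g(u)\ge p(1-p)/3$. Since $e^{-t}\le1-t/2$ on $[0,1]$, each step decreases $1/o(u)$ by at least $(1-p)^2/12$. After $O(mn^4)$ further steps, $p\ge0.99$ holds permanently. Then \eqref{eq:corridor} gives $C\le1.46n+17\le2C^*$.
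\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:survival}]
Let $x_y$, $x_{y'}$ and $x_u$ be the log-odds of action $1$ in the respective states, and let $p:=\pi(u,1)$. One step adds $2\gamma Z^{\beta-1}\partial_xJ$ to each log-odds $x$. The expected time spent in a loop of capacity $L$ is
\[
F_L(x)=\frac{1+e^x}{1+e^x/L},\qquad\text{with}\qquad
F_L'(x)=\frac{(1-1/L)\,e^x}{(1+e^x/L)^2}\in(0,e^x].
\]
It satisfies $\frac12\min\{e^x,L\}\le F_L(x)\le\min\{1+e^x,L\}$. We have
\[
J=Z-1=(1-\omega)F_L(x_y)+\omega\big(1+pF_{L'}(x_{y'})+8(1-p)\big),
\]
and therefore
\begin{equation}\label{eq:survgrad}
\partial_{x_u}J=\omega\,p(1-p)\big(F_{L'}(x_{y'})-8\big),\qquad
\partial_{x_{y'}}J=\omega\,p\,F'_{L'}(x_{y'}).
\end{equation}
Both $x_y$ and $x_{y'}$ start at $0$ and never decrease.

(i) Put $w:=x_u+x_{y'}$. Since $p\le e^{x_u}$, the sum of the two derivatives in \eqref{eq:survgrad} is at most $2\omega e^w$. At $\theta=0$ it is at most $-\omega$.

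Whenever $w\le1$, we have $pF_{L'}(x_{y'})\le1+e$, so the second term of $J$ is at most $1$. In that case
\begin{equation}\label{eq:low}
J\le L+1<J^*/2\qquad\text{and}\qquad Z\le4e^{x_y}.
\end{equation}
If in addition $e^{x_y}\le L$, then $F_L'(x_y)\ge e^{x_y}/8$, so the step increases $x_y$ by at least $\gamma/20$.

Let $q:=\omega\gamma/2$. Since $Z_0\le4$, we have $w_1\le-q$. Suppose that $w_j\le1-q$ for $1\le j\le k$, where $k\le L/48$. Then $Z_j\ge\frac13\min\{e^{\gamma j/20},L\}$ for these $j$, and so
\[
\sum_{j=1}^k\frac{2\gamma}{Z_j}\le6\gamma\Big(\frac{20}\gamma+\frac kL\Big).
\]
Using $qe^{1-q}\le1$, we obtain
\[
w_{k+1}\le-q+2\omega e^{1-q}\Big(120+\frac{6\gamma k}{L}\Big)\le-q+240e\,\omega+\frac{24k}{L}\le1-q .
\]
By induction, \eqref{eq:low} holds for all $k\le L/48$.

(ii) Now each step adds $\partial_xJ$ to $x$. All constants below are independent of $L$. As long as $e^{x_{y'}}\le9L'$, we have
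\begin{equation}\label{eq:growth}
\partial_{x_{y'}}J\ge\omega\,p\,e^{x_{y'}}/200 .
\end{equation}
One step decreases $x_u$ by at most $8\omega p$, so it increases $e^{-x_u}$ by at most $16\omega\le1$. Hence $p\ge1/(k+2)$ at step $k$. By \eqref{eq:growth} and the divergence of the harmonic series, $e^{x_{y'}}\ge9$ holds after a bounded number of steps.

From then on $F_{L'}(x_{y'})\ge9$, so every step increases $x_u$ by at least $\omega p(1-p)$. After another bounded number of steps, $p\ge3/4$ holds permanently.

By \eqref{eq:growth}, each further step increases $x_{y'}$ by at least a constant times $e^{x_{y'}}$, until $e^{x_{y'}}>9L'$. Once $x_{y'}$ exceeds an absolute constant, such a step takes it to at least $2^{x_{y'}}$. This phase therefore ends after $O(\log^*L)$ steps. Afterwards $F_{L'}(x_{y'})\ge0.9L'$, and
\[
J\ge\omega\cdot\tfrac34\cdot0.9L'=2.7L\ge J^*/2 . \qedhere
\]
\end{proof}

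\end{document}
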